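\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\tr}{\operatorname{trace}}

\title{Optimal steering for the output of a Gauss--Markov model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alpago, Chen, Georgiou and Pavon found in closed form the least-energy way to give the output of a linear stochastic system a prescribed Gaussian law at a fixed time. The system is controllable, its state is available for feedback, noise and control enter through the same channels, and the initial and target laws are centered nondegenerate Gaussians. We give a short, self-contained proof of their theorem. A block-inverse identity shows that their end-point covariance minimizes relative entropy. An explicit martingale yields a feedback that attains this covariance, and expanding a square shows that this feedback is the unique optimal control. The proof uses no variational calculus, no entropy on path space, and no earlier result on steering the full state.
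\end{abstract}

\section{Introduction}
We study the controlled linear system
\begin{subequations}\label{model}
\begin{align}
dx^u(t)&=A(t)x^u(t)\,dt+B(t)\big(u(t)\,dt+dw(t)\big),\label{state}\\
y^u(t)&=C(t)x^u(t),\qquad x^u(0)=\xi,\label{output}
\end{align}
\end{subequations}
on an interval $[0,T]$. The coefficients are continuous, of sizes $n\times n$, $n\times m$ and $p\times n$, with $p<n$. The initial state has law $\cN(0,\Sigma_0)$, with $\Sigma_0>0$, and is independent of the standard Wiener process $w$. The task is to give $y^u(T)$ the law $\cN(0,\Sigma^y_T)$ with the least expected control energy.

Questions of this kind descend from Schr\"odinger's bridge problem \cite{S}, by way of its entropic and control formulations \cite{F,DP}. For \eqref{state} with a Gaussian target for the whole state, the answer is due to Chen, Georgiou and Pavon \cite{CGP}. The output is in general not Markov, and its steering was treated by Alpago, Chen, Georgiou and Pavon \cite[Theorem~5]{ACGP}. For a controllable system, with $C(T)$ of full row rank and $\Sigma_T^y>0$, their theorem makes two assertions. First, an explicit pair of matrices $(X,Y)$ solves a minimum relative entropy problem for the end-point covariance. Second, steering the output optimally is the same as steering the state optimally to $\cN(0,X)$. Bridges with partially specified marginals have since been studied for Langevin and mean-field dynamics \cite{CCGR,EHNCH}, but we know of no second proof of this theorem.

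In \cite{ACGP} the first assertion is obtained by forming a Lagrangian, proving it convex through its second variation, and solving the stationarity equations. The second rests on Sections II--IV of \cite{CGP}. These analyze two differential Lyapunov equations with nonlinearly coupled boundary values, and then link the control problem to the end-point problem through pinned processes and a disintegration of relative entropy on path space.

We verify the formulas of \cite{ACGP} directly and need none of these steps. The matrix part of the proof comes from one block-inverse identity, used three times. The stochastic part comes from one inequality, used twice: it shows that the feedback is well defined, and that it is optimal. Only deterministic integrands are integrated against $dw$.

The ingredients have precedents. The formulas and the relation \eqref{Lambda} are from \cite{ACGP}. The quadratic matrix equation behind them occurs in \cite{CGP}, and again in Gaussian entropic transport \cite{JMPC}. Recognizing an entropy minimizer from the pattern of its inverse is the principle of covariance selection \cite{D,Cs,BW}. Removing the drift with the transition matrix, and using a terminal quadratic form whose mean is fixed by the constraint, are devices found in \cite{CGP}. That the optimal drift of a Brownian motion is a martingale is known from the theory of F\"ollmer's drift \cite[Lemma~11]{L}. Our last step is the usual sufficiency argument of linear-quadratic control by an adjoint process, cf.\ \cite{Bi}. What we add is the observation that the matrices of \cite{ACGP} give this martingale explicitly and also certify the convexity that the argument requires.

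Section~\ref{background} collects two elementary facts. Section~\ref{formulation} states the problems and the formulas to be verified. Section~\ref{solution} contains the proof and ends with the theorem. Section~\ref{example} computes the optimal feedback for a stochastic oscillator.

\section{Background}\label{background}
A \emph{control} is an $\R^m$-valued process $u$, progressively measurable for the filtration generated by $\xi$ and $w$, with finite energy
\[
J(u):=\E\int_0^T|u(t)|^2\,dt .
\]
Two controls are identified if their difference has zero energy.\footnote{In \cite{ACGP,CGP} a control is a causal function of the state for which \eqref{state} has a strong solution. Those of finite energy belong to our class, and our minimizer is one of them. Hence the theorem below holds under either convention.} The problem of steering the full state is the following.

\begin{problem}\label{pstate}
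Given $\Sigma_T^x>0$, minimize $J(u)$ over the controls for which $x^u(T)\sim\cN(0,\Sigma_T^x)$.
\end{problem}

Let $\Phi(t,s)$ be the transition matrix of $A(\cdot)$, write $\Phi:=\Phi(T,0)$, and set
\[
G_t:=\Phi(T,t)B(t),\qquad W_t:=\int_t^TG_sG_s'\,ds .
\]
We assume controllability on $[0,T]$, that is, $W_0>0$. By variation of constants, \eqref{state} is equivalent to
\begin{equation}\label{voc}
\Phi(T,t)x^u(t)=\Phi\xi+\int_0^tG_s\big(u(s)\,ds+dw(s)\big).
\end{equation}

The first fact is the classical minimum-energy bound. If $v\in L^2(0,T;\R^m)$ and $\delta=\int_0^TG_tv(t)\,dt$, then
\begin{equation}\label{minenergy}
\int_0^T\!|v|^2dt-\delta'W_0^{-1}\delta=\int_0^T\!|v-G_t'W_0^{-1}\delta|^2dt\ge0 .
\end{equation}

The second concerns block matrices. For $E>0$, $H>0$ and any $F$ of compatible size, let
\begin{align*}
\Gamma(E,F,H)&:=\begin{bmatrix}E&EF'\\FE&H+FEF'\end{bmatrix}\\
&\phantom{:}=\begin{bmatrix}I&0\\F&I\end{bmatrix}
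\begin{bmatrix}E&0\\0&H\end{bmatrix}
\begin{bmatrix}I&F'\\0&I\end{bmatrix}.
\end{align*}
This is the covariance of $(a,Fa+b)$ when $a$ and $b$ are independent with covariances $E$ and $H$. It is positive definite, and inverting the three factors gives
\begin{equation}\label{block}
\Gamma(E,F,H)^{-1}=\begin{bmatrix}E^{-1}+F'H^{-1}F&-F'H^{-1}\\-H^{-1}F&H^{-1}\end{bmatrix}.
\end{equation}
For instance, by \eqref{voc}, the uncontrolled pair $(\xi,x^0(T))$ has covariance $S:=\Gamma(\Sigma_0,\Phi,W_0)$. Thus
\begin{equation}\label{Sinv}
S^{-1}=\begin{bmatrix}N&V\\V'&P\end{bmatrix},\qquad P=W_0^{-1},\quad V=-\Phi'P .
\end{equation}
In particular $V$ is invertible. The value of $N$ will not matter.

\section{Problem formulation}\label{formulation}
Write $C:=C(T)$. We assume that $C$ has full row rank and that $\Sigma_T^y>0$.\footnote{Both conditions are implicit in \cite{ACGP}. Whenever Problem~\ref{pstatic} is feasible, they hold after redundant outputs are deleted, and this deletion changes neither problem.} The two problems to be solved are Problems 3 and 4 of \cite{ACGP}.

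\begin{problem}\label{poutput}
Minimize $J(u)$ over the controls for which $Cx^u(T)\sim\cN(0,\Sigma_T^y)$.
\end{problem}

\begin{problem}\label{pstatic}
Minimize $-\log\det\Sigma+\tr(S^{-1}\Sigma)$ over the pairs $(\tilde X,\tilde Y)$ such that
\[
\Sigma=\begin{bmatrix}\Sigma_0&\tilde Y\\\tilde Y'&\tilde X\end{bmatrix}>0,\qquad C\tilde XC'=\Sigma_T^y .
\]
\end{problem}

Up to a constant, the last objective is twice the relative entropy of $\cN(0,\Sigma)$ with respect to $\cN(0,S)$. A change of state coordinates shifts it by a constant and leaves $J$ unchanged. So, as in \cite{ACGP}, we take $C=[\,I\;\;0\,]$, and we partition $P$ with $P_{11}$ of size $p\times p$. Define
\[
L:=\begin{bmatrix}I\\-P_{22}^{-1}P_{21}\end{bmatrix},\qquad \cA:=L'V'\Sigma_0VL .
\]
Since $VL$ is injective, $\cA>0$. The solution given in \cite{ACGP} is\footnote{See equations (21)--(23) there; our $\cA$ and $Z_{11}$ are their $A$ and $Z_{11}^+$. In the last factor of their expression for $A$, $P_{22}$ is a misprint for $P_{22}^{-1}$.}
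\begin{subequations}\label{candidate}
\begin{align}
Z_{11}&:=\cA^{-\frac12}\Big[\big(\tfrac14I+\cA^{\frac12}\Sigma_T^y\cA^{\frac12}\big)^{\frac12}-\tfrac12I\Big]\cA^{-\frac12},\label{Z11}\\
Z&:=\Gamma\big(Z_{11},\,-P_{22}^{-1}P_{21},\,P_{22}^{-1}\big),\label{Z}\\
X&:=Z+ZV'\Sigma_0VZ,\qquad Y:=-\Sigma_0VZ .\label{XY}
\end{align}
\end{subequations}
The matrix in square brackets is positive definite. Hence so are $Z_{11}$, $Z$ and
\begin{equation}\label{Sigmastar}
\Sigma_*:=\begin{bmatrix}\Sigma_0&Y\\Y'&X\end{bmatrix}=\Gamma(\Sigma_0,-ZV',Z).
\end{equation}

\section{Solution to the output steering problem}\label{solution}
Applying \eqref{block} to \eqref{Z}, we see that $Z^{-1}$ and $P$ agree outside the upper left block. In other words,
\begin{equation}\label{Lambda}
\Lambda:=Z^{-1}-P=C'MC
\end{equation}
for a symmetric $p\times p$ matrix $M$, which may be indefinite.

\begin{proposition}\label{static}
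The pair $(X,Y)$ is the unique solution of Problem~\ref{pstatic}.
\end{proposition}
\begin{proof}
The matrix $\Delta$ in square brackets in \eqref{Z11} satisfies $\Delta+\Delta^2=\cA^{1/2}\Sigma_T^y\cA^{1/2}$. Since $ZC'=LZ_{11}$, it follows that
\[
CXC'=Z_{11}+Z_{11}\cA Z_{11}=\Sigma_T^y ,
\]
so $(X,Y)$ is feasible. By \eqref{block}, \eqref{Sinv} and \eqref{Sigmastar},
\[
\Sigma_*^{-1}-S^{-1}=\begin{bmatrix}D&0\\0&C'MC\end{bmatrix}
\]
for some $D$. Therefore $\tr[(\Sigma_*^{-1}-S^{-1})\Sigma]$ has the same value, $\tr(D\Sigma_0)+\tr(M\Sigma_T^y)$, at every feasible $\Sigma$. On the feasible set the objective thus differs by a constant from
\[
\tr(\Sigma_*^{-1}\Sigma)-\log\det(\Sigma_*^{-1}\Sigma)=\sum_i(\lambda_i-\log\lambda_i),
\]
where the $\lambda_i>0$ are the eigenvalues of $\Sigma_*^{-1/2}\Sigma\,\Sigma_*^{-1/2}$. The sum is least exactly when every $\lambda_i$ is $1$, that is, when $\Sigma=\Sigma_*$.
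\end{proof}

We turn to the dynamics. Because $W_0^{-1}+\Lambda=Z^{-1}$, the bound \eqref{minenergy} can be rewritten as
\begin{equation}\label{key}
\int_0^T|v|^2dt+\delta'\Lambda\delta\ \ge\ \delta'Z^{-1}\delta,\qquad \delta=\int_0^TG_tv\,dt .
\end{equation}
A first consequence is that
\[
K_t:=(I+W_t\Lambda)^{-1}
\]
exists for all $t\in[0,T]$. Indeed, suppose $a=-W_t\Lambda a$, and take $v(s)=-G_s'\Lambda a$ for $s\ge t$ and $v(s)=0$ for $s<t$. Then $\delta=a$ and $\int_0^T|v|^2ds=a'\Lambda W_t\Lambda a=-a'\Lambda a$. So \eqref{key} reads $0\ge a'Z^{-1}a$, and $a=0$.

We may therefore define a centered Gaussian martingale and a control by
\begin{equation}\label{mart}
\mu_t:=K_0\Phi\xi+\int_0^tK_sG_s\,dw(s),\quad u^*(t):=-G_t'\Lambda\mu_t .
\end{equation}
Let $x^*$ be the state driven by $u^*$.

\begin{proposition}\label{reach}
The control $u^*$ is the linear feedback, with continuous gain,
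\begin{equation}\label{feedback}
u^*(t)=-G_t'\Lambda K_t\Phi(T,t)\,x^*(t).
\end{equation}
Moreover, $x^*(T)=\mu_T$ and $(\xi,x^*(T))\sim\cN(0,\Sigma_*)$.
\end{proposition}
\begin{proof}
The process $(I+W_t\Lambda)\mu_t$ starts at $\Phi\xi$. Since $\dot W_t=-G_tG_t'$, its differential is
\[
-G_tG_t'\Lambda\mu_t\,dt+G_t\,dw=G_t(u^*dt+dw).
\]
By \eqref{voc} it equals $\Phi(T,t)x^*(t)$. This gives \eqref{feedback} and, as $W_T=0$, also $x^*(T)=\mu_T$.

Next, $I+W_0\Lambda=W_0Z^{-1}$, so $K_0=ZP$ and $\mu_0=-ZV'\xi$. From $I-\Lambda K_tW_t=(I+\Lambda W_t)^{-1}=K_t'$ we get
\[
\frac{d}{dt}(K_tW_t)=K_t\dot W_t(I-\Lambda K_tW_t)=-K_tG_tG_t'K_t' .
\]
Hence $\mu_T-\mu_0$, which is independent of $\xi$, has covariance
\[
\int_0^TK_tG_tG_t'K_t'\,dt=K_0W_0=Z .
\]
Thus $(\xi,\mu_T)$ has covariance $\Gamma(\Sigma_0,-ZV',Z)=\Sigma_*$.
\end{proof}

By Propositions~\ref{static} and~\ref{reach}, $Cx^*(T)\sim\cN(0,\Sigma_T^y)$. It remains to compare $u^*$ with its competitors.

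\begin{proposition}\label{optimal}
Let $u$ be a control with $\E[y^u(T)y^u(T)']=\Sigma_T^y$. Then $J(u)\ge J(u^*)$, with equality only if $u=u^*$.
\end{proposition}
\begin{proof}
Put $v=u-u^*$ and $\delta=\int_0^TG_tv\,dt$, so that $x^u(T)=\mu_T+\delta$ by \eqref{voc}. All these quantities are square integrable. As $\mu$ is a martingale and $v$ is adapted, $\mu_t$ may be replaced by $\mu_T$ in the middle term of
\[
\E\int_0^T(u^*)'v\,dt=-\E\int_0^T\mu_t'\Lambda G_tv\,dt=-\E[\mu_T'\Lambda\delta].
\]
By \eqref{Lambda}, the form $x'\Lambda x$ has the same mean $\tr(M\Sigma_T^y)$ at $x=\mu_T+\delta$ and at $x=\mu_T$. Subtracting, we find $-2\E[\mu_T'\Lambda\delta]=\E[\delta'\Lambda\delta]$. Now expand $|u^*+v|^2$ and apply \eqref{key} to each sample path:
\[
J(u)-J(u^*)=J(v)+\E[\delta'\Lambda\delta]\ \ge\ \E[\delta'Z^{-1}\delta]\ \ge\ 0 .
\]
If $J(u)=J(u^*)$, then $\delta=0$ almost surely, and the equality in this display gives $J(v)=0$.
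\end{proof}

The three propositions yield Theorem~5 of \cite{ACGP}, together with existence and uniqueness for each of the problems it involves.

\begin{thm}
Assume that $W_0$, $\Sigma_0$ and $\Sigma_T^y$ are positive definite and that $C$ has full row rank. In coordinates where $C=[\,I\;\;0\,]$, define $X$ and $Y$ by \eqref{candidate}. Then $(X,Y)$ is the unique solution of Problem~\ref{pstatic}. The feedback \eqref{feedback} is the unique solution of Problem~\ref{poutput}, and also the unique solution of Problem~\ref{pstate} for $\Sigma_T^x=X$.
\end{thm}
\begin{proof}
The first claim is Proposition~\ref{static}. Since $x^*(T)\sim\cN(0,X)$ and $CXC'=\Sigma_T^y$, the control $u^*$ is admissible in both steering problems, and Proposition~\ref{optimal} applies to every control admissible in either of them.
\end{proof}

\section{Example}\label{example}
For computation it helps to express the feedback through the $p\times p$ matrices $R_t:=CW_tC'$. We have $PL=C'(P_{11}-P_{12}P_{22}^{-1}P_{21})$, and multiplying on the left by $CW_0$ shows that the matrix in parentheses is $R_0^{-1}$. Then \eqref{Sinv} and the upper left block of \eqref{Lambda} give
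\[
\cA=R_0^{-1}C\Phi\Sigma_0\Phi'C'R_0^{-1},\qquad M=Z_{11}^{-1}-R_0^{-1}.
\]
Also $(I+R_tM)C=CK_t^{-1}$ has rank $p$, so $I+R_tM$ is invertible and \eqref{feedback} becomes
\begin{equation}\label{reduced}
u^*(t)=-G_t'C'M(I+R_tM)^{-1}\,C\Phi(T,t)x^*(t).
\end{equation}
These expressions do not depend on the state coordinates. They show that the controller uses only $C\Phi(T,t)x^*(t)$, the forecast of the final output in the absence of further control.

Consider the damped oscillator of \cite[Section~V]{ACGP}, with position $x_1$, momentum $x_2$ and
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix}.
\]
It starts from $\Sigma_0=I/2$, and the variance of the momentum is to be $1/16$ at $T=1$. Let
\[
\varphi(s)=\tfrac{2}{\sqrt3}\,e^{-s/2}\sin\tfrac{\sqrt3\,s}{2},\qquad h=\varphi^2+\dot\varphi^2 .
\]
Then $Ce^{As}=[\,-\varphi(s)\;\;\dot\varphi(s)\,]$ and $\dot h=-2\dot\varphi^2$, so that $R_t=\frac12\big(1-h(1-t)\big)$ and $\cA=h(1)/(2R_0^2)$. Numerically, $R_0\approx0.3497$, $\cA\approx1.229$, $Z_{11}\approx0.0583$ and $M\approx14.29$. With $s=1-t$, the optimal feedback \eqref{reduced} is
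\[
u^*(t)=-\frac{M\dot\varphi(s)}{1+MR_t}\,\big(\dot\varphi(s)x_2^*(t)-\varphi(s)x_1^*(t)\big).
\]
At the final time it reduces to the friction force $-Mx_2^*(1)$.

\end{document}
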